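# Three Is the Approximation Threshold of Connected $r$-Gather for Large Fixed $r$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connected $r$-gather asks for a partition of an edge-weighted graph into connected clusters of at least $r$ nodes that minimizes the largest cluster diameter. Van Dijk, Kißler, Plätz, Richter, and Rollin gave a $4$-approximation, a $3$-approximation for fixed $r$, and a lower bound of $2$, and asked whether the gap can be closed. We close it for every sufficiently large fixed $r$: unless $\mathrm{NP}=\mathrm{ZPP}$, there is no polynomial-time $(3-\varepsilon)$-approximation. Under this assumption, connectivity makes the problem strictly harder to approximate, since factor $2$ is achievable without it. The lower bound holds on edge-weighted graphs of bounded degree, even if the algorithm competes only against convex clusterings and may miss the size bound by a small constant fraction. When $r$ is part of the input, we give a $(3+\varepsilon)$-approximation on graphs that exclude a fixed minor or have bounded doubling dimension.

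**Keywords:** $r$-gather · anonymity · connectivity · hardness of approximation · label cover

## 1 Introduction

A clustering hides each of its members among $r-1$ others if all clusters have size at least $r$. The $r$-gather problem asks for the tightest such clustering [1]. Van Dijk, Kißler, Plätz, Richter, and Rollin [6] study it in the shortest-path metric of a graph, with the largest cluster diameter as the cost. For an application in anonymous routing, they require each cluster to induce a connected subgraph.

Their Best-or-Fill algorithm approximates this *connected $r$-gather* problem within factor $4$. For fixed $r$, it achieves factor $3$ in $n^{O(r)}$ time. Building on [18], they also rule out every factor below $2$ for fixed $r\ge3$, and they ask whether the gap can be closed.

**Motivation.** The question is whether connectivity has a computational price. Without it, the flow method of [1] achieves factor $2$. If $d$ is the optimal diameter, one picks a maximal set of centers at pairwise distance more than $d$. These lie in distinct optimal clusters, so a flow can give each of them $r$ nodes within distance $d$. The known bounds left open that factor $2$ could also be reached with connected clusters.

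There is a reason why simple reductions stop at $2$. If two clusters of diameter $d$ compete for a node, an algorithm can merge them at cost $2d$. A stronger lower bound has to defeat all such repairs.

**Our contribution.** We show that the approximation threshold of connected $r$-gather is exactly $3$ for every sufficiently large fixed $r$, unless $\mathrm{NP}=\mathrm{ZPP}$ (Theorem 2 and Corollary 3). The upper bound is that of [6], and we prove the matching lower bound. The reduction is randomized, and we do not try to keep $r$ small.

Section 2 passes to a node-weighted problem. Its instances are built from *sites*, which stand for potential clusters. Nodes are either *tokens*, which carry weight, or *clients*, which do not. Almost every cluster of diameter $2$ lies in the neighborhood of one node, its *pivot*. A pivot covers few sites, so merging clusters leaves sites uncovered.

Section 3 constructs the tokens. On a no-instance, they force a constant fraction of the sites to be uncovered. Section 4 constructs the clients. On a no-instance, many of them meet only uncovered parts of the instance and cannot be assigned to any cluster. Section 5 combines the two parts.

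The main difficulty is that clients can be pivots too. A client then gives its cluster access to the tokens of unrelated sites. We control this access through the token weights: a cluster that wastes no weight can use at most two of these sites.

Section 6 treats unbounded $r$ on minor-free graphs and graphs of bounded doubling dimension, where it improves the factor $4$ to $3+\varepsilon$.

**Related work and terminology.** We call a problem *unrestricted* if clusters need not be connected. Armon [3] showed that the threshold of $r$-gathering, in which centers must be chosen from a given set of facilities, is $3$. Drexler et al. [8] proved a lower bound of $3$ for connected $k$-center, where the metric is independent of the connectivity graph. Our problem has neither feature. Every node can serve as a center, and every edge that shortens a distance can also connect a cluster.

**Comparison to previous work.** The lower bound in [6, 18] uses local gadgets, whereas ours uses probabilistically checkable proofs. Our clients resemble the hyperedges in the vertex cover reduction of Dinur, Guruswami, Khot, and Regev [7]. Their analysis follows Saket [16] in combining a structural lemma of Håstad [12] with reverse hypercontractivity [13]. Lemma 7 adapts the spectral method for graph powers of [2] and contains a Friedgut–Kalai–Naor argument [10]. Encoding choices in weights is classical [11], and so is removing short cycles by random sparsification [9]. The new ingredients are the count of pivots in two layers and the weights that limit mixing to two sites.

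## 2 Relations between Connectivity and Node Weights

Let $G$ be a graph with positive edge lengths and shortest-path distance $\mathrm d_G$. The *diameter* of a node set is its largest pairwise distance in $G$. We write $[n]=\{1,\dots,n\}$.

**Definition 1 ([6]).** An *$r$-gather* is a partition of the nodes into clusters of size at least $r$, and its *cost* is the largest diameter of a cluster. It is *connected* if $G[C]$ is connected for every cluster $C$. It is *$\alpha$-ratio-convex* if $\mathrm d_{G[C]}\le\alpha\,\mathrm d_G$ on every cluster $C$, and *convex* if this holds for $\alpha=1$.

**Theorem 2.** *There are constants $r_*$ and $\beta>0$ such that the following holds for every fixed $r\ge r_*$ and rational $\varepsilon>0$. A randomized polynomial-time algorithm maps each 3-SAT formula $\varphi$ to a connected edge-weighted graph $G$, of maximum degree bounded in terms of $r$, with these properties.*

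1. *If $\varphi$ is satisfiable, then $G$ always has a convex $r$-gather of cost at most $1+\varepsilon$.*
2. *Otherwise, with probability at least $1/2$, every partition of $G$ into connected clusters of at least $(1-\beta)r$ nodes has cost at least $3$.*

**Corollary 3.** *Fix $r\ge r_*$. Connected $r$-gather has a polynomial-time $3$-approximation. Unless $\mathrm{NP}=\mathrm{ZPP}$, it has no polynomial-time $(3-\varepsilon)$-approximation for any $\varepsilon>0$. The lower bound also holds for $\alpha$-ratio-convex $r$-gather, for every $\alpha\ge1$.*

*Proof.* The algorithm is Best-or-Fill with Type4 clusters [6, Sec. 4]. Now run a better algorithm on the graph of Theorem 2, built with a sufficiently small $\varepsilon$. Convex clusterings are $\alpha$-ratio-convex, and these are connected. So the output always costs less than $3$ if $\varphi$ is satisfiable, and it costs at least $3$ with probability at least $1/2$ otherwise. Hence $\mathrm{NP}\subseteq\mathrm{coRP}$, which implies $\mathrm{NP}=\mathrm{ZPP}$. ∎

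We use connectivity only to simulate node weights that cannot be split. The core of the paper is therefore a statement about unrestricted clusterings of node-weighted graphs.

**Theorem 4.** *There are constants $W$ and $\Delta_H$ and a randomized polynomial-time algorithm that maps each 3-SAT formula $\varphi$ to a graph $H$ with unit edge lengths, maximum degree at most $\Delta_H$, and node weights in $\{0,\dots,W\}$, such that the following holds.*

1. *If $\varphi$ is satisfiable, then $H$ always has a partition into cliques of weight exactly $W$.*
2. *Otherwise, with probability at least $1/2$, there is no partition of $H$ into sets of weight at least $W$ and diameter at most $2$.*

*Proof of Theorem 2 from Theorem 4.* Let $\Lambda=\lceil r/W\rceil$. To each node of weight $w$, attach $\Lambda w$ leaves by edges of length $\varepsilon/2$. If $H$ is disconnected, link its components in a chain by edges of length $3$. A clique of weight $W$ together with its leaves is convex, has at least $r$ nodes, and has diameter at most $1+\varepsilon$.

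Conversely, let $C$ be a connected cluster with at least two nodes and diameter less than $3$. It contains the neighbor of each of its leaves. Its nodes in $H$ have pairwise distance at most $2$ in $H$, so there are at most $\Delta_H^2+1$ of them. If their weight is at most $W-1$, then
$$|C|\le\Lambda(W-1)+\Delta_H^2+1\le r-r/W+W+\Delta_H^2 .$$
For $\beta=1/(2W)$ and large $r$, this is less than $(1-\beta)r$. So a partition violating part 2 of Theorem 2 restricts to one violating part 2 of Theorem 4. ∎

The graph $H$ has the following form.

**Definition 5.** A *site system* consists of sites and nodes. Each site is a non-empty set of *cells*, and distinct sites are disjoint. Each node has one or more *ports*, and each port is attached to a site. A node is either a *token*, which contains all cells of its sites, or a *client*, which contains one cell of the attached site for each port. Every site has at least one token. Two nodes are adjacent in $H$ if they share a cell.

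Let $\Gamma$ be the bipartite multigraph on nodes and sites with one edge per port. A node is *exceptional* if it lies in a connected subgraph of $\Gamma$ that has at most $12$ edges and contains a cycle. Two parallel edges count as a cycle.

**Lemma 6.** *Let $K$ be a non-empty set of non-exceptional nodes with diameter at most $2$ in $H$. Then some node $p$, called a pivot of $K$, shares a cell with every node of $K$.*

*Proof.* We may assume $|K|\ge2$. Suppose first that any two nodes of $K$ have a common site. Let $a$ be a common site of distinct $x,y\in K$. If some $z\in K$ were not attached to $a$, its common sites with $x$ and $y$ would close a cycle of length at most $6$ through $x$. So all of $K$ is attached to $a$, and any token of $a$ is a pivot.

Otherwise, let $x,y\in K$ have no common site, and let $p$ be a common neighbor in $H$. This gives an $x$-$y$-path of four edges in $\Gamma$ with middle node $p$. Let $z\in K$. Shortest paths in $H$ from $z$ to $x$ and to $y$ give two walks in $\Gamma$ with at most four edges each. The union of the path and the walks is a tree, since $x$ is not exceptional. In this tree $p$ separates $x$ from $y$, so one of the walks visits $p$. As $p\notin\{x,y\}$, the node $z$ equals $p$ or is adjacent to it. ∎

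## 3 Tokens

The tokens encode a hitting problem that stays hard under taking powers. If $\mu$ is a distribution on $\Sigma^q$, we view $\mu^m$ as a distribution on $q$-tuples of words $z^1,\dots,z^q\in\Sigma^m$, drawn independently in each of the $m$ coordinates. Appendix A contains the full proofs of Lemmas 7, 9 and 11.

**Lemma 7.** *There are constants $q\ge3$ and $c,\eta_0>0$, with $1/c$ an integer, such that from $\varphi$ one can compute in polynomial time a set $\Sigma$, a symbol $\top\in\Sigma$, and a distribution $\mu$ on $\Sigma^q$ with the following properties. The probabilities have a polynomially bounded common denominator. All $q$ marginals equal one distribution $\nu$ of full support, and $\nu(\top)=\eta_0$.*

1. *If $\varphi$ is satisfiable, there is a set of true symbols, including $\top$, such that every tuple in the support of $\mu$ has exactly one true entry.*
2. *Otherwise, for every $m\ge1$ and every $a\colon\Sigma^m\to[0,1]$ with $\mathbb E_{\nu^m}a\le12/q$,*
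$$\mathbb E_{\mu^m}\prod_{j=1}^q\bigl(1-a(z^j)\bigr)\ge c .$$

*Proof sketch.* Start from gap 1-in-3-SAT. By an eigenvalue argument, a nearly perfect solution of a power depends essentially on one coordinate, so the gap survives in every power. A product construction amplifies it to $12$. ∎

We fix $\gamma=c/4$ and $D=1152q^2/c^2$. Every site will have one token in each of $D$ *slots*. The weights of these tokens depend on an integer $P$, which is fixed in Section 4.

**Definition 8.** A *type* is a vector $\theta\in\mathbb Z^D$ with $\theta_1,\dots,\theta_{D-1}\in[P]$ and $\sum_i\theta_i=0$. Let $\Theta$ be the set of types. A tuple $(\theta^1,\dots,\theta^q)$ of types is *rigid* if $\sum_i\theta_i^{\psi(i)}\ne0$ for every map $\psi\colon[D]\to[q]$ that takes at least three values.

For $i\in[D]$, define a distribution $\lambda_i$ on $\Theta^q$ as follows. Let $t$ be the $i$-th entry of a uniformly random type, and draw $q$ independent uniform types with $i$-th entry $t$. Each marginal of $\lambda_i$ is uniform.

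**Lemma 9.**

1. *Every subset of $\Theta$ of density greater than $q^{2D}/P^2$ contains the entries of a rigid tuple.*
2. *A tuple drawn from $\lambda_i$ is non-rigid with probability at most $q^DD/P$.*

*Proof sketch.* A set of this density can be concentrated on one hyperplane of types, but not on the intersection of two. Hence it has a subset on which at most one complementary pair of partial sums is predictable. A map with three values involves a further partial sum. Part 2 is a direct count. ∎

The exponent $2$ in part 1 is essential, because we will apply it to sets of density proportional to $1/P$. This is why rigidity permits maps with two values.

**Blocks.** Let $W_i=2qD^2P\,(q+1)^i$ and $W=\sum_{i=1}^DW_i$. A *block* of dimension $m$ and size $M$ is the following random structure, where $M$ is such that all counts are integers.

- There are $M$ sites. For each word $z\in\Sigma^m$ and each type $\theta$, exactly $M\nu^m(z)/|\Theta|$ of them form the *class* $(z,\theta)$.
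- For each slot $i$, there are $M/q$ tokens with $q$ ports each. Exactly a $\mu^m(z^1,\dots,z^q)\,\lambda_i(\theta^1,\dots,\theta^q)$ fraction of them have ports labeled $(z^1,\theta^1),\dots,(z^q,\theta^q)$. Such a token has weight $W_i+\theta^1_i>0$.
- For each slot and each class, the ports with this label are as numerous as the sites of the class. We attach them by an independent uniformly random bijection.

A site of type $\theta$ has one token of weight $W_i+\theta_i$ in each slot $i$, so its tokens weigh $W$ in total. The block has $DM/q$ tokens of total weight $WM/q$.

**Lemma 10.** *Consider $q$ sites whose types form a rigid tuple. If a set of their tokens has weight exactly $W$, then it consists of $D$ tokens, and some two of the sites meet all of these tokens.*

*Proof.* Let the set have $n_i\in\{0,\dots,q\}$ tokens in slot $i$. Its weight is $\sum_in_iW_i+e$, where $|e|\le qD^2P$. All $W_i$ are multiples of $2qD^2P$, so $e=0$. Uniqueness of the expansion in base $q+1$ gives $n_i=1$ for all $i$. Let $\psi(i)$ be the index of a site that has the chosen token of slot $i$. Then $\sum_i\theta_i^{\psi(i)}=e=0$, so $\psi$ takes at most two values. ∎

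A set of sites *misses* a token if it contains none of the token's sites. A block is *sound* if every set of at most $6M/q$ sites misses at least $\gamma DM/q$ of its tokens.

**Lemma 11.** *If $\varphi$ is unsatisfiable and every class has at least $6q^2/c$ sites, then a block is sound with probability at least $1-(2/e)^M$.*

*Proof sketch.* Lemma 7 bounds the expected number of missed tokens. Azuma's inequality allows a union bound over all sets of sites. ∎

## 4 Clients

The ratio $W/P$ depends only on $q$ and $D$. We can therefore fix $P$ so large that $\rho=\gamma/(100W)$ satisfies
$$\frac\rho4>\frac{q^{2D}}{P^2}\qquad\text{and}\qquad\frac{q^{D+1}D^2}{P}\le\frac\gamma{10}.\tag{1}$$
Let $Q=8/\rho^3$ and $\eta=\eta_0/Q$. Note that $1/\rho$ and $Q$ are integers.

**Label cover.** An instance consists of a bi-regular bipartite graph with sides $\mathcal V$ and $\mathcal U$ and a map $\pi_{vu}\colon[m]\to[m']$ for each edge $vu$. A labeling gives each $v\in\mathcal V$ a label in $[m]$ and each $u\in\mathcal U$ a label in $[m']$. It satisfies $vu$ if $\pi_{vu}$ maps the label of $v$ to that of $u$.

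We use the following result of [4, 12, 15], in the form given in [16, Thm. 2.4]. There is a constant $c_0>0$ such that, for every $\sigma>0$, one can compute from $\varphi$ in polynomial time an instance with $m,m'$ bounded in terms of $\sigma$ and with these properties. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a $\sigma$ fraction. Moreover, for every $v\in\mathcal V$, every non-empty $S\subseteq[m]$ and a uniformly random neighbor $u$,
$$\mathbb E_u\bigl[|\pi_{vu}(S)|^{-1}\bigr]\le|S|^{-c_0}.\tag{2}$$

**The two layers.** For each $v\in\mathcal V$ we build an *$X$-block* of dimension $m$, and for each $u\in\mathcal U$ a *$Y$-block* of dimension $m'$. Let $X$ and $Y$ be the sets of their sites.

A site of $X$ has a single cell, which we identify with it. A site $y\in Y$ has $Q$ cells $(y,b)$, $b\in[Q]$. It also has a *coloring* $h\in[Q]^{m'}$, and each coloring occurs equally often in each class. If $y$ has word $z$ and coloring $h$, let
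$$N(y,b)=\{k\in[m']: z_k=\top\text{ and }h_k=b\}.$$
For a uniformly random cell of a $Y$-block, this set contains each $k$ independently with probability $\eta$.

There is a polynomially bounded $M_0$ such that all counts are integers when the block sizes are multiples of $M_0$. We give the $X$-blocks size $|\mathcal U|M_0L/\rho$ and the $Y$-blocks size $|\mathcal V|M_0L$, for an integer $L$ chosen in Lemma 13. Then $|Y|=\rho|X|$, and every class has at least $L$ sites.

**A random client.** Choose an edge $vu$ and a rigid tuple $(\theta^1,\dots,\theta^q)$ uniformly at random. Rigid tuples exist by Lemma 9 and (1). Draw $(\omega^1,\dots,\omega^q)$ from $\mu^m$. Then do the following independently for each $j\in[q]$.

1. Choose a uniformly random cell $y_j$ in the block of $u$.
2. Obtain $z^j$ from $\omega^j$ by redrawing from $\nu$ all coordinates in $\pi_{vu}^{-1}(N(y_j))$.
3. Choose a uniformly random site $x_j$ of class $(z^j,\theta^j)$ in the block of $v$.

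The client has weight $0$ and contains the cells $x_1,\dots,x_q,y_1,\dots,y_q$.

Let $I\subseteq X$, and let $J$ be a set of cells of $Y$. The pair $(I,J)$ is *large* if $|I|\ge\rho|X|$ and if, in all but at most a $\rho/4$ fraction of the $Y$-blocks, $J$ contains at least a $\rho$ fraction of the cells. The pair *traps* a client if all cells of the client lie in $I\cup J$. Appendix B proves the next two lemmas in full.

**Lemma 12.** *There are constants $\sigma,\delta>0$ such that, if $\varphi$ is unsatisfiable, every large pair traps a random client with probability at least $\delta$.*

*Proof sketch.* Lemma 9 provides a rigid tuple on whose types $I$ is dense. By reverse hypercontractivity, the redrawing moves almost every word into $I$ with constant probability. If requiring $y_j\in J$ destroyed this, we could decode a labeling that satisfies more than a $\sigma$ fraction of the edges. ∎

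We fix this $\sigma$ and sample $\lceil8(Q+1)/\delta\rceil\,|X|$ independent clients. We then delete every client that is attached to a site with more than $\Delta$ sampled clients. The tokens and the remaining clients form $H$. Its maximum degree is at most $\Delta_H=2q(D+\Delta)$.

**Lemma 13.** *There are a constant $\Delta$ and a polynomially bounded $L$ such that, if $\varphi$ is unsatisfiable, the following hold together with probability at least $1/2$.*

1. *All blocks are sound.*
2. *Every large pair traps at least $|X|$ clients of $H$.*
3. *Fewer than $|X|$ nodes are within distance $2$ in $H$ of an exceptional node.*

*Proof sketch.* Part 1 is Lemma 11. Part 2 follows from Lemma 12 and a Chernoff bound. For part 3, the expected number of short cycles in $\Gamma$ has a bound that does not grow with $L$. ∎

## 5 Hardness of Approximation

The construction takes polynomial time, since $q,D,P,Q,m,m',\delta$ and $\Delta$ are constants. Theorem 4 therefore follows from Lemma 13 and the two lemmas of this section.

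**Lemma 14.** *If $\varphi$ is satisfiable, then $H$ has a partition into cliques of weight $W$.*

*Proof.* Fix the true symbols of Lemma 7 and a labeling $\mathrm{lab}$ that satisfies all edges. Call a site in the block of $w\in\mathcal V\cup\mathcal U$ *true* if its word has a true symbol at position $\mathrm{lab}(w)$. The *true cells* are the true sites of $X$ and, for each true site $y$ with coloring $h$ in the block of $u$, the cell $(y,h_{\mathrm{lab}(u)})$. Every token has exactly one true site, and hence exactly one true cell.

Consider a client sampled for the edge $vu$. If $\mathrm{lab}(u)\in N(y_j)$ for some $j$, then $y_j$ is a true cell. Otherwise, coordinate $\mathrm{lab}(v)$ was not redrawn in any $z^j$, so one of the sites $x_j$ is true.

Assign each node to a true cell that it contains. The nodes assigned to one cell form a clique. This clique consists of the $D$ tokens of one site and some clients, so its weight is $W$. ∎

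**Lemma 15.** *If the three properties of Lemma 13 hold, then $H$ has no partition into clusters of weight at least $W$ and diameter at most $2$.*

*Proof.* Suppose that such a partition exists, and let $k=|X|/q$. The total weight is $(1+\rho)kW$, so there are at most $3k/2$ clusters. For each cluster without exceptional nodes, fix a pivot by Lemma 6. A cell is *covered* if one of these pivots contains it. Let $I$ and $J$ be the sets of uncovered cells of $X$ and $Y$.

A client trapped by $(I,J)$ shares no cell with a pivot, so its cluster contains an exceptional node. By property 3, there are fewer than $|X|$ such clients. We show that $(I,J)$ is large, which contradicts property 2.

Call a cluster *exact* if its weight is $W$ and one of the following holds:

- its pivot is a token whose tuple of types is rigid;
- its pivot is a client, and it contains no token of a $Y$-block.

By Lemma 10, an exact cluster has $D$ tokens, and two sites meet all of them.

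The tokens that share a cell with a given token weigh at most $qW$. So a token is the pivot of at most $q$ clusters. By Lemma 9 and (1), the tokens with non-rigid tuples in a block of size $M$ are thus the pivots of at most
$$q\cdot\frac{q^DD}{P}\cdot\frac{DM}{q}\le\frac\gamma{10}\cdot\frac Mq\tag{3}$$
clusters.

*The layer $X$.* Suppose $|I|<\rho|X|$. A pivot covers at most $q$ sites of $X$. Hence at least $(1-\rho)k$ clusters have a client or a token of an $X$-block as their pivot. We count how many of them fail to be exact.

- Their total weight in excess of $W$ per cluster is at most $2\rho kW$. Weights are integers, so at most $2\rho Wk=\gamma k/50$ of them weigh more than $W$.
- The $Y$-blocks have $\rho Dk\le\gamma k/100$ tokens, so at most that many contain such a token.
- By (3), at most $\gamma k/10$ have a non-rigid token as their pivot.

Since $\rho\le\gamma/100$, more than $(1-\gamma/2)k$ of these clusters are exact. Taking two sites for each gives a set $A\subseteq X$ with $|A|\le3k$. It misses fewer than $\gamma Dk/2$ of the $Dk$ tokens of the $X$-blocks.

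On the other hand, let $M$ be the size of an $X$-block. The set $A$ has at most $3M/q$ sites per $X$-block on average. So it has at most $6M/q$ sites in at least half of these blocks. They are sound, so $A$ misses at least $\gamma Dk/2$ tokens. This contradiction shows $|I|\ge\rho|X|$.

*The layer $Y$.* The pivots that are clients cover at most $q\cdot3k/2\le2|X|$ cells of $Y$. There are $Q\rho|X|=8|X|/\rho^2$ such cells, so this is at most a $\rho^2/4$ fraction. Hence, in all but at most a $\rho/4$ fraction of the $Y$-blocks, these pivots cover at most a $\rho$ fraction of the cells.

Fix such a block, of size $M$, and suppose that $J$ contains less than a $\rho$ fraction of its cells. Then the pivots that are tokens cover at least a $1-2\rho$ fraction. So at least $(1-2\rho)M/q$ clusters have a token of this block as their pivot.

These clusters contain no tokens of other blocks, and the block has weight $WM/q$. Hence there are at most $M/q$ of them, and at most $2\rho WM/q=(\gamma/50)M/q$ weigh more than $W$. By (3), more than $(1-\gamma)M/q$ are exact. Thus at most $2M/q$ sites meet more than $(1-\gamma)DM/q$ tokens, although the block is sound.

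So $J$ contains at least a $\rho$ fraction of the cells of every such block, and $(I,J)$ is large. ∎

## 6 An Approximation Algorithm for Unbounded $r$

The $3$-approximation of [6] needs $n^{O(r)}$ time because it enumerates node sets of size $r$. In two graph classes that are used to model road networks, it suffices to enumerate sets of constant size.

**Theorem 16.** *Fix $\varepsilon>0$ and a class of edge-weighted graphs that excludes a fixed minor or has bounded doubling dimension. On this class, connected $r$-gather has a polynomial-time $(3+\varepsilon)$-approximation, with $r$ part of the input.*

*Proof.* Let $\varepsilon'=\min(\varepsilon/3,1)$. There is a constant $\kappa$ such that every node set $C$ has a subset $S$ of size at most $\kappa$ with
$$\max_{x\in C}\mathrm d_G(v,x)\le(1+\varepsilon')\max_{x\in S}\mathrm d_G(v,x)\quad\text{for all nodes }v.\tag{4}$$
For minor-free graphs, this is the coreset theorem of Bourneuf and Pilipczuk [5, Thm. 1.5] with one center. For bounded doubling dimension, take a net of $C$ at scale $\varepsilon'\operatorname{diam}(C)/4$, and note that the left-hand side is at least $\operatorname{diam}(C)/2$.

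Let $d$ be the optimal cost, which we guess among the pairwise distances. For each set $S$ of at most $\kappa$ nodes, let $U_S$ be the set of nodes within distance $d$ of every node of $S$. Let $U'_S$ consist of the nodes of $U_S$ within distance $(1+\varepsilon')d$ of every node of $U_S$. The *candidates* are the components of the graphs $G[U'_S]$ with at least $r$ nodes. Each has diameter at most $(1+\varepsilon')d$.

If $C$ is an optimal cluster and $S\subseteq C$ satisfies (4), then $C\subseteq U'_S$. So every node lies in a candidate.

We finish as in Best-or-Fill. Choose a maximal family of disjoint candidates and grow a shortest-path forest from their union. Assign each node to the candidate that contains its root. The clusters are connected. By maximality, each node is within distance $(1+\varepsilon')d$ of its root. The cost is thus at most $3(1+\varepsilon')d$. ∎

## 7 Conclusion

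For every sufficiently large fixed $r$, Best-or-Fill attains the best possible ratio for connected $r$-gather, unless $\mathrm{NP}=\mathrm{ZPP}$. The step from $2$ to $3$ already arises from node weights that cannot be split.

When $r$ is part of the input, the threshold on general graphs now lies between $3$ and $4$, and we leave its value open. Our lower bound does not address small $r$, unit edge lengths, or the graph classes of Theorem 16. It would also be desirable to make the reduction deterministic.

## A Deferred Proofs for Section 3

*Proof of Lemma 7.* By the PCP theorem [4] and the gadget reduction to 1-in-3-SAT [17], we can compute from $\varphi$ a list of triples of literals with the following property, for a constant $\gamma_0\in(0,1)$. If $\varphi$ is satisfiable, some assignment makes exactly one literal of each triple true. Otherwise, every assignment fails to do so on at least a $\gamma_0$ fraction of the triples.

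*The base distribution.* Let $\Sigma_1$ consist of $\top$, $\bot$ and both literals of each variable that occurs. Choose a random triple $(l_1,l_2,l_3)$ from the list and a random entry $l$ of it. Output one of
$$(l_1,l_2,l_3),\qquad(l,\neg l,\bot),\qquad(\top,\bot,\bot),$$
each with probability $1/3$, in uniformly random order. Call this distribution $\mu_1$ and its marginal $\nu_1$. Then $\nu_1(\top)=1/9$. If $\varphi$ is satisfiable, $\top$ and the true literals give exactly one true entry in each output.

If $\varphi$ is unsatisfiable, every $A\colon\Sigma_1\to\{0,1\}$ satisfies
$$\Pr_{\mu_1}\bigl[A(z^1)+A(z^2)+A(z^3)\ne1\bigr]\ge\gamma_0/9.\tag{5}$$
Indeed, this is clear unless $A(\top)=1$ and $A(\bot)=0$. In that case, consider the assignment that $A$ gives to the variables. Each triple on which it fails either fails under $A$ or contains a literal $l$ with $A(l)+A(\neg l)\ne1$.

*The spectrum.* Let $Tf(z)=\mathbb E_{\mu_1}[f(z^2)\mid z^1=z]$. This operator is self-adjoint on $L^2(\nu_1)$. Since
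$$3\langle f,(\mathrm{Id}+2T)f\rangle=\mathbb E\bigl(f(z^1)+f(z^2)+f(z^3)\bigr)^2\ge0,$$
its eigenvalues are at least $-1/2$.

For every $z$, we have $\Pr[z^2=\bot\mid z^1=z]\ge1/8$. For $\top$ and $\bot$, this probability is $1$ and $1/3$, respectively. For a literal $z$, the first kind of output contributes $\Pr[l=z]/3$ to $\nu_1(z)$, and the second kind contributes at least $\Pr[l=z]/9$. In the second kind, $z^2=\bot$ has conditional probability $1/2$.

Hence $T$ multiplies $\max f-\min f$ by at most $7/8$. All eigenvalues on functions of mean zero thus lie in $[-1/2,7/8]$. A product of two or more of them is at least $-7/16$.

*The gap survives in powers.* Let $\varphi$ be unsatisfiable and $a\colon\Sigma_1^m\to[0,1]$. Draw $(z^1,z^2,z^3)$ from $\mu_1^m$, and then independent bits $B_j$ with means $a(z^j)$. Let $B=B_1+B_2+B_3$ and $\tau=\Pr[B\ne1]$. We claim that $\tau\ge\tau_0$ for a constant $\tau_0>0$. Below, $o(1)$ denotes a quantity that tends to $0$ with $\tau$, uniformly in $\varphi$, $m$ and $a$.

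With $b=a-\mathbb Ea$, we have
$$4\tau\ge\mathbb E(B-1)^2=3\,\mathbb E[a(1-a)]+(3\,\mathbb Ea-1)^2+3\langle b,(\mathrm{Id}+2T^{\otimes m})b\rangle .$$
Expand $b$ in products of eigenfunctions of $T$. The operator $\mathrm{Id}+2T^{\otimes m}$ has eigenvalues at least $0$ on products with one non-constant factor, and at least $1/8$ on products with more. So $a$ is $o(1)$-close in $L^2$ to a function $Z=1/3+\sum_ib_i(z_i)$, where each $b_i$ has mean zero. It is also $o(1)$-close to $A=\mathbf 1[a>1/2]$, because $(a-A)^2\le a(1-a)$.

Split the coordinates into two groups, and write $Z=1/3+Z_1+Z_2$ accordingly. Let $Z_1',Z_2'$ be independent copies. Consider the four sums of $1/3$, one of $Z_1,Z_1'$ and one of $Z_2,Z_2'$. Each is $o(1)$-close in $L^2$ to a $\{0,1\}$-valued variable. The largest and the smallest differ by $|Z_1-Z_1'|+|Z_2-Z_2'|$. By independence,
$$\Pr\bigl[|Z_1-Z_1'|>2/3\bigr]\cdot\Pr\bigl[|Z_2-Z_2'|>2/3\bigr]=o(1).$$
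Say the first factor is the smaller one, so that it is $o(1)$. The difference $Z_1-Z_1'$ is $o(1)$-close to a $\{-1,0,1\}$-valued variable, which must then be $0$ with probability $1-o(1)$. Hence $\operatorname{Var}Z_1=o(1)$.

So there is a $\zeta=o(1)$ such that one side of every split has variance at most $\zeta$. Let $i$ be the first index with $\operatorname{Var}(b_1+\dots+b_i)>\zeta$, or $i=m$ if there is none. The coordinates other than $i$ contribute variance at most $2\zeta$. Rounding $1/3+b_i$ therefore gives $A'\colon\Sigma_1\to\{0,1\}$ with $\Pr[B_j\ne A'(z^j_i)]=o(1)$. For small $\tau$, this contradicts (5), which proves the claim.

Let $\chi=1+\tau_0/2$. We have $\mathbb EB-1\ge\Pr[B\ne1]-2\Pr[B=0]$. Therefore
$$\mathbb Ea\le\chi/3\quad\Longrightarrow\quad\mathbb E_{\mu_1^m}\prod_{j=1}^3\bigl(1-a(z^j)\bigr)\ge c_1:=\tau_0/4.\tag{6}$$

*Amplification.* We define a distribution $\mu_\ell$ on $3^\ell$-tuples over $\Sigma_\ell=\Sigma_1^\ell$. To sample from $\mu_{\ell+1}$, draw $(z^1,z^2,z^3)$ from $\mu_1$ and three independent tuples from $\mu_\ell$. Prefix $z^j$ to all entries of the $j$-th tuple, and concatenate the three tuples. All marginals of $\mu_\ell$ equal $\nu_1^\ell$. If $\varphi$ is satisfiable, call a symbol true if all its components are true. By induction, each tuple has exactly one true entry.

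If $\varphi$ is unsatisfiable, we claim that every $a\colon\Sigma_\ell^m\to[0,1]$ with $\mathbb Ea\le(\chi/3)^\ell$ satisfies $\mathbb E\prod_j(1-a(z^j))\ge c_\ell$, where $c_{\ell+1}=c_1c_\ell^3$. The case $\ell=1$ is (6).

For the step, view $a$ as a function on $\Sigma_1^m\times\Sigma_\ell^m$. By Markov's inequality, the words $z\in\Sigma_1^m$ with $\mathbb E\,a(z,\cdot)>(\chi/3)^\ell$ have measure at most $\chi/3$. By (6), all three prefixes avoid them with probability at least $c_1$. In that case, each of the three independent tuples contributes a factor of at least $c_\ell$.

Finally, fix $\ell$ with $\chi^\ell\ge12$. Take $\Sigma=\Sigma_\ell$, $\mu=\mu_\ell$, $q=3^\ell$, $c=1/\lceil1/c_\ell\rceil$ and $\eta_0=9^{-\ell}$, with $(\top,\dots,\top)$ in the role of $\top$. ∎

*Proof of Lemma 9.* Write $\theta(S)=\sum_{i\in S}\theta_i$. Let $S,S'$ be non-empty proper subsets of $[D]$ that are neither equal nor complementary. Their indicator vectors and the all-ones vector are linearly independent. So prescribing $\theta(S)$ and $\theta(S')$ imposes two independent equations on $\theta_1,\dots,\theta_{D-1}$. At most $P^{D-3}$ types satisfy them, which is a $P^{-2}$ fraction of $\Theta$.

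(1) Call a non-empty proper subset $S$ *popular* for a set of types if $\theta(S)$ takes one value on at least a $q^{-D}$ fraction of this set. If no subset is popular for the given set, let $\Theta'$ be that set. Otherwise, choose a popular $S_0$, and let $\Theta'$ consist of the given types on which $\theta(S_0)$ takes its most frequent value.

No subset other than $S_0$ and its complement is popular for $\Theta'$. Otherwise, more than a $P^{-2}$ fraction of $\Theta$ would satisfy two equations as above.

Draw $\theta^1,\dots,\theta^q$ independently and uniformly from $\Theta'$. If $\psi$ takes at least three values, some non-empty fiber $S=\psi^{-1}(j)$ is not popular. Given the other types, the equation $\sum_i\theta_i^{\psi(i)}=0$ prescribes $\theta^j(S)$. It thus holds with probability less than $q^{-D}$. There are at most $q^D$ maps $\psi$, so some outcome is rigid.

(2) Let $\psi$ take at least three values, and let $S=\psi^{-1}(j)$ for a value $j\ne\psi(i)$. Then $S$ and $\{i\}$ are neither equal nor complementary. Let $n_t$ be the number of types with $i$-th entry $t$. Given $t$ and the other types, the sum for $\psi$ vanishes with probability at most $P^{D-3}/n_t$. The value $t$ has probability $n_t/P^{D-1}$, and at most $DP$ values occur. So the sum vanishes with probability at most $D/P$. A union bound over $\psi$ finishes the proof. ∎

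*Proof of Lemma 11.* Fix a set $A$ of at most $6M/q$ sites and a slot $i$. Let $a(z,\theta)$ be the fraction of the class $(z,\theta)$ that lies in $A$. Let $a_t(z)$ be its average over the types with $i$-th entry $t$. For $t$ drawn as in $\lambda_i$, we have $\mathbb E_t\mathbb E_za_t(z)\le6/q$. So $\mathbb E_za_t(z)\le12/q$ with probability at least $1/2$. Lemma 7 gives
$$\mathbb E_{\mu^m\times\lambda_i}\prod_j\bigl(1-a(z^j,\theta^j)\bigr)=\mathbb E_t\,\mathbb E_{\mu^m}\prod_j\bigl(1-a_t(z^j)\bigr)\ge c/2 .$$

The sites of a token are distributed as independent uniform members of their classes, conditioned on being distinct. By the assumption on the class sizes, the conditioning changes any probability by at most $c/6$. So $A$ misses at least $(c/3)DM/q$ tokens in expectation.

Reveal the sites of the $DM$ ports one at a time. Exchanging the sites of two ports changes the number of missed tokens by at most $2$. By Azuma's inequality, fewer than $(c/4)DM/q$ tokens are missed with probability at most
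$$\exp\left(-\frac{(cDM/(12q))^2}{8DM}\right)=e^{-M}.$$
There are at most $2^M$ sets $A$. ∎

## B Deferred Proofs for Section 4

We use the following theorem of Mossel, Oleszkiewicz, and Sen [13], as stated in [16, Thm. 2.2]. Let $\omega$ be a random point of a product of finite probability spaces. Obtain $\omega'$ by redrawing each factor independently with probability $\eta$. If $A$ and $B$ have measure at least $t$, then
$$\Pr[\omega\in B,\ \omega'\in A]\ge t^{(2-\sqrt{1-\eta})/(1-\sqrt{1-\eta})}.\tag{7}$$
The bound does not depend on the number or the sizes of the factors.

*Proof of Lemma 12.* Fix a large pair $(I,J)$. Call $v\in\mathcal V$ *dense* if $I$ contains at least a $\rho/2$ fraction of its block. Call $u\in\mathcal U$ *dense* if $J$ contains at least a $\rho$ fraction of the cells of its block. At least a $\rho/2$ fraction of $\mathcal V$ is dense. By bi-regularity, at least a $\rho/4$ fraction of the edges have two dense ends.

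Let $v$ be dense. For at least a $\rho/4$ fraction of the types, $I$ contains at least a $\rho/4$ fraction of the sites of this type in the block of $v$. By Lemma 9 and (1), we can fix a rigid tuple $(\theta^1,\dots,\theta^q)$ of such types. Let $f_j(z)$ be the fraction of the class $(z,\theta^j)$ that lies in $I$, so that $\mathbb Ef_j\ge\rho/4$. If $v$ is not dense, set $f_j=0$. These functions depend on $v$ but not on $u$.

For $u\in\mathcal U$ and $N\subseteq[m']$, consider the cells $(y,b)$ in the block of $u$ with $N(y,b)=N$. Let $g(N)$ be the fraction of them that lie in $J$. From now on, $N$ is random and contains each label independently with probability $\eta$. The mean $\bar g$ of $g$ is at least $\rho$ if $u$ is dense.

For an edge $vu$, write $\pi=\pi_{vu}$, and let $R_N$ be the operator that averages over the coordinates in $\pi^{-1}(N)$. Put
$$F_j=\mathbb E_N[R_Nf_j],\qquad G_j=\mathbb E_N[g(N)\,R_Nf_j].$$
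Suppose that $v$ is dense, and that the client chooses this edge and the tuple fixed for $v$. Then it is trapped with probability
$$\mathbb E_{\mu^m}\prod_{j=1}^qG_j(\omega^j).\tag{8}$$

*Step 1: $\bar gF_j$ is rarely small.* Let both ends of $vu$ be dense. Let $\delta_0$ be the right-hand side of (7) for $t=\min(\rho/8,1/(4q))$. The set $A=\{f_j\ge\rho/8\}$ has measure at least $\rho/8$. Suppose that $B=\{F_j<\rho\delta_0/8\}$ has measure at least $1/(4q)$. Apply (7) with one factor for each fiber of $\pi$. This gives $\mathbb E[\mathbf 1_BF_j]\ge\rho\delta_0/8$, contradicting the definition of $B$. With $\delta_1=\rho^2\delta_0/16$, we obtain
$$\Pr_{\nu^m}[\bar gF_j<2\delta_1]\le\frac1{4q}.\tag{9}$$

*Step 2: $G_j$ is close to $\bar gF_j$ on most edges.* Let $f_j=\sum_{S\subseteq[m]}f_j^S$ be the orthogonal (Efron–Stein) decomposition [14, Sec. 8.3]. Then $\sum_S\|f_j^S\|^2\le1$. Moreover, $R_Nf_j^S$ equals $f_j^S$ if $N\cap\pi(S)=\emptyset$, and it is $0$ otherwise. For $K\subseteq[m']$, let $C_u(K)$ be the covariance of $g(N)$ and $\mathbf 1[N\cap K=\emptyset]$. Then
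$$\|G_j-\bar gF_j\|^2=\sum_S\|f_j^S\|^2\,C_u(\pi(S))^2 .$$

Let $\xi>0$, and choose $s$ with $(1-\eta)^s\le\xi$. Call $K$ *heavy* if $|C_u(K)|>\xi$. We have $C_u(\emptyset)=0$ and $|C_u(K)|\le(1-\eta)^{|K|}$. So a heavy set is non-empty and has at most $s$ elements.

The centered indicators belonging to disjoint sets $K$ are orthogonal and have norm at most $1$. By Bessel's inequality, a maximal family of disjoint heavy sets has at most $\xi^{-2}$ members. Its union $L_u$ has at most $s/\xi^2$ elements, meets every heavy set, and depends only on $u$. For every $s'\ge1$, we get
$$C_u(\pi(S))^2\le\xi^2+\mathbf 1\bigl[|S|>s',\ |\pi(S)|\le s\bigr]+\mathbf 1\bigl[|S|\le s',\ \pi(S)\cap L_u\ne\emptyset\bigr].$$

Multiply by $\|f_j^S\|^2$, sum over $S$, and average over all edges. By (2) and Markov's inequality, the second term contributes at most $s(s')^{-c_0}$.

To bound the third term, define a random labeling. Each $v$ picks $S$ with probability $\|f_j^S\|^2$ and then a uniform element of $S$. Each $u$ picks a uniform element of $L_u$. Labels left undefined are arbitrary. The expected fraction of satisfied edges is at least the contribution of the third term divided by $s's/\xi^2$, and it is at most $\sigma$. Hence
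$$\mathbb E_{vu}\|G_j-\bar gF_j\|^2\le\xi^2+s(s')^{-c_0}+\sigma s's/\xi^2 .$$

Choose first $\xi$, then $s'$, and then $\sigma$ so that the right-hand side is at most $\frac{\rho}{8q}\cdot\frac{\delta_1^2}{4q}$. None of these choices depends on $m$ or $m'$. By Markov's inequality and a union bound over $j$, all but a $\rho/8$ fraction of the edges satisfy $\|G_j-\bar gF_j\|^2\le\delta_1^2/(4q)$ for every $j$.

*Step 3: conclusion.* At least a $\rho/8$ fraction of the edges have this property and two dense ends. On such an edge, $|G_j-\bar gF_j|>\delta_1$ has probability at most $1/(4q)$. With (9), we get $\Pr[G_j<\delta_1]\le1/(2q)$. Each $\omega^j$ has distribution $\nu^m$, so (8) is at least $\delta_1^q/2$. The client chooses the fixed tuple with probability at least $|\Theta|^{-q}$. The lemma follows with $\delta=\rho\,\delta_1^q/(16|\Theta|^q)$. ∎

*Proof of Lemma 13.* Before the deletion, there are at most $pL$ ports, and hence at most $pL$ sites. Here $p$ is polynomial in the size of $\varphi$ and independent of $L$. We bound four failure probabilities by $1/10$ each.

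*Blocks.* For $L\ge6q^2/c$, Lemma 11 shows that some block is unsound with probability at most $(|\mathcal U|+|\mathcal V|)(2/e)^L$. This is at most $1/10$ for large $L$.

*Trapped clients.* Let $n_c=\lceil8(Q+1)/\delta\rceil|X|$ be the number of sampled clients. By Lemma 12 and the Chernoff bound, a fixed large pair traps fewer than $\delta n_c/2$ of them with probability at most $e^{-\delta n_c/8}\le e^{-(Q+1)|X|}$. There are at most $2^{(Q+1)|X|}$ pairs. For large $L$, the union bound is at most $1/10$.

*Deleted clients.* Each word $z^j$ of a random client has distribution $\nu^m$, independently of the chosen edge and types. So a given port is attached to a given site with probability at most $\max(|\Theta|,1/\rho)/|X|$. The expected number of clients at a site is therefore at most a constant $\Delta_0$.

A client is deleted only if one of its at most $2q$ sites has at least $\Delta$ other clients. This has probability at most $2q\Delta_0/\Delta$. Take $\Delta=\lceil80q\Delta_0/\delta\rceil$. By Markov's inequality, more than $\delta n_c/4$ clients are deleted with probability at most $1/10$. If neither this nor the previous failure occurs, every large pair traps at least $\delta n_c/4\ge|X|$ remaining clients.

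*Short cycles.* Consider $\Gamma$ before the deletion. A cycle of length $2h\le12$ is specified by $h$ sites and by $h$ nodes with two distinct ports each. There are at most $(pL)^h(2qpL)^h$ choices.

Condition on the classes to which the ports of the clients are attached. All classes have at least $L$ sites. For $L\ge24$, each of the $2h$ attachments has probability at most $1/(L-12)\le2/L$, given the previous ones. So the expected number of cycles of length at most $12$ is at most $6(8qp^2)^6$. With probability at least $9/10$, there are at most ten times as many.

After the deletion, $\Gamma$ has bounded degree. A node within distance $2$ in $H$ of an exceptional node is within distance $16$ in $\Gamma$ of one of these cycles. There are thus $O(p^{12})$ such nodes, with a constant independent of $L$. We choose a polynomially bounded $L$ that exceeds this bound and meets the earlier requirements. Since $|X|\ge L$, part 3 follows. ∎
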